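# Convergence rates for maximum marking in elliptic optimal control problems with variable energy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive scheme of Langer, Löscher, Steinbach and Yang for the distributed control of the Poisson equation. Its regularization parameter is the square of the local mesh size, and it applies maximum marking to the local $L^2$ distance between state and target. We prove convergence rates for this indicator and this marking, on bisection meshes in any dimension $n$ and for every marking parameter. The target takes finitely many values and has a $d$-dimensional jump set; let $s=(n-d)/(2d)$.

If the adjoint state is exact or of Crouzeix–Raviart type, and marked elements are bisected sufficiently often, the error with $N$ elements is $O(N^{-s})$. Every iterate is then a near-best approximation, up to the square root of a logarithm. For the continuous piecewise linear adjoint state of the original computations, we obtain every rate below $s$ on block-structured meshes with sufficiently large blocks, and some positive rate with the elementwise refinement above. With a gradient term added to the indicator, corresponding rates hold for bounded piecewise $H^1$ targets.

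**MSC:** 49J20, 49M25, 65N15, 65N30, 65N50

## 1 Introduction

In tracking type optimal control, the distance between the computed state and the target is limited both by the regularization parameter $\varrho$ and by the mesh size $h$. For energy regularization, the two effects are balanced by $\varrho=h^2$ [12, 16]. Discontinuous targets call for graded meshes, and Langer, Löscher, Steinbach and Yang [8] therefore made this coupling local.

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polytope, and let $0\ne\overline u\in L^2(\Omega)$. The model problem is to minimize
$$
\frac12\|u-\overline u\|_{L^2(\Omega)}^2+\frac12\langle A_{1/\varrho}^{-1}z,z\rangle_\Omega
\quad\text{subject to}\quad -\Delta u=z,\quad u\in H_0^1(\Omega). \tag{1.1}
$$
Here $A_{1/\varrho}=-\operatorname{div}(\varrho^{-1}\nabla\,\cdot\,)$, and $\varrho=h_\tau^2$ on each finite element $\tau$. Given the discrete state $u_h$, the scheme of [8] marks all elements with
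$$
\eta(\tau)>\theta\max_{\tau'}\eta(\tau'),\qquad \eta(\tau)=\|u_h-\overline u\|_{L^2(\tau)},\qquad 0<\theta<1. \tag{1.2}
$$
The analysis in [8] bounds the error on a given mesh. For the characteristic function of a cube, the experiments there show exponential convergence for $n=1$, and the rates $N^{-1/2}$ and $N^{-1/4}$ for $n=2,3$. These rates are explained heuristically. Adaptively varying regularization was developed further in [9, 10, 11, 18]. As far as we know, no rate has been proved for the meshes that (1.1) and (1.2) generate.

The theory of adaptive methods with bulk marking [2, 3, 19], including its version for optimal control [7], concerns a fixed problem. So do the results on maximum marking by Diening, Kreuzer and Stevenson [4], who modify the rule, and by Li [13], who does not. In (1.1) each refinement changes the problem, and the change is nonlocal. An element may therefore be marked although the target is constant around it. The task is to bound the number of such elements over the whole history of the loop.

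Suppose that $\overline u$ takes finitely many values and that the $r$-neighbourhood of its jump set has measure $O(r^{n-d})$, where $0<d<n$. We prove that after $k$ steps, with $N_k\ge k$ elements,
$$
\|u_k-\overline u\|_{L^2(\Omega)}\le C\,(N_k/k^{\delta})^{-s},\qquad s=\frac{n-d}{2d}. \tag{1.3}
$$
The exponent $\delta$ depends on the adjoint space and on the refinement routine, which [8] does not specify.

| Case | Adjoint space | Refinement | Exponent |
|---|---|---|---|
| (A) | $H_0^1(\Omega)$ or Crouzeix–Raviart | elementwise, at least $b_0(n)$ bisections | $\delta=0$ |
| (B) | continuous piecewise linear | elementwise, at least $b_0(n)$ bisections | some $\delta<1$ |
| (C) | continuous piecewise linear | by blocks of a fixed size depending on $\delta$ | any $\delta>0$ |

Case (A) contains the unperturbed Galerkin scheme of [8, Section 4]. Cases (B) and (C) use exactly the linear system that is solved in [8]. For $d=n-1$, the exponent $s$ is the observed one, and it cannot be improved for the targets tested there. We also compare each iterate with the best approximation on arbitrary bisection meshes, with no assumption on the jump set.

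The starting point is an identity for the change of the optimal cost under refinement. In case (A) it shows that the cost decreases. In the other cases it contains a term of indefinite sign, and most of the work goes into this term.

Several ideas come from earlier work. Counting marked elements by the decrease of an energy is the approach of [4, 13]. A Rademacher–Menshov decomposition in the step index is used in [13]. Our bound in case (B) is an analogue, for mesh-dependent forms, of the relaxed quasi-orthogonality of Feischl [6]. The benchmark is thresholding on trees, as in nonlinear approximation [5].

Section 2 describes the adaptive scheme, and Section 3 estimates the optimal cost. Section 4 treats continuous adjoint states. The main results are stated and proved in Section 5. Section 6 lists what remains open.

## 2 Adaptive discretization with variable energy regularization

We write $\|\cdot\|_G$ for the norm of $L^2(G)$, and omit $G=\Omega$. The constant $c$ depends only on the initial mesh and on the number $b$ introduced below. The constant $c_L$ may also depend on the block depth $L$.

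### 2.1 Meshes

Let $\mathcal K_0$ be a conforming triangulation of $\Omega$ that satisfies the matching condition of [20]. Let $\mathcal F$ be the set of all simplices obtained from it by newest vertex bisection. For $K\in\mathcal F$, let $g(K)$ be its generation, so that $h_K=|K|^{1/n}\simeq2^{-g(K)/n}$.

A conforming partition of $\Omega$ into such simplices is called *admissible*. For $n=1$ we also require that neighbours differ by at most one generation. The simplices of any one generation form an admissible mesh. The patch $\omega(K)$ consists of the elements that touch $K$.

We use the following standard facts; see [1, 15, 20]. They hold for $n=1$ by the same arguments.

- **(M1)** Up to translation and dilation, only finitely many patches occur. Touching elements have comparable sizes, and elements that do not touch $K$ have distance at least $h_K/c$ from it. At most $c$ simplices of $\mathcal F$ can touch a given $K$ in some admissible mesh.
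- **(M2)** In the coarsest admissible refinement that bisects a given element $K$, every new simplex $K'$ satisfies $g(K')\le g(K)+1$ and $\operatorname{dist}(K',K)\le c\,h_{K'}$.
- **(M3)** Starting from $\mathcal K_0$, any $m$ such operations add at most $c\,m$ elements.

Fix $L\ge0$. The elements of an admissible mesh $\mathcal K$ serve as *blocks*. The associated finite element mesh $\mathcal T$ is the coarsest admissible refinement of $\mathcal K$ in which $g(\tau)\ge g(K)+L$ for all $\tau\subset K\in\mathcal K$. For $L=0$, blocks and elements coincide. Refining $\mathcal K$ refines $\mathcal T$.

For large $L$, two properties hold for $\tau\in\mathcal T$ with $\tau\subset K$:

- **(B1)** $0\le g(\tau)-g(K)-L\le c$. This difference is zero unless $\operatorname{dist}(\tau,\partial K)\le c\,h_\tau$.
- **(B2)** If a refinement of $\mathcal K$ causes $\tau$ to be bisected, then some block in $\omega(K)$ is bisected.

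Indeed, by (M2) there is a block $K_1$ with $g(\tau)\le g(K_1)+L$ and $\operatorname{dist}(\tau,K_1)\le c\,h_\tau\le c\,2^{-L/n}h_K$. By (M1), $K_1$ touches $K$, and (B1) follows. The same argument applied to a child of $\tau$ gives (B2).

### 2.2 The discrete optimality system

On the mesh $\mathcal T_k$, let $h_k$ be the piecewise constant mesh size. Let $V_k\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. The adjoint space $Q_k$ is one of the following:

- the space $V_k$;
- the space $H_0^1(\Omega)$;
- the Crouzeix–Raviart space of piecewise linear functions whose jumps and boundary traces have mean zero on every facet.

For $n=1$ the first and the last coincide. Gradients are taken elementwise.

We seek $(u_k,p_k)\in V_k\times Q_k$ such that
$$
\begin{aligned}
(h_k^{-2}\nabla p_k+\nabla u_k,\nabla q)&=0 &&\text{for all } q\in Q_k,\\
(u_k-\overline u,v)-(\nabla p_k,\nabla v)&=0 &&\text{for all } v\in V_k .
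\end{aligned} \tag{2.1}
$$
Eliminating $p_k$ leaves the mass matrix plus a positive semidefinite matrix, so (2.1) is uniquely solvable. We put
$$
\phi_k=h_k^{-2}\nabla p_k+\nabla u_k,\qquad
e_k(G)=\|u_k-\overline u\|_G^2+\|h_k^{-1}\nabla p_k\|_G^2,\qquad J_k=e_k(\Omega).
$$
Thus $J_k$ is twice the discrete optimal cost.

### 2.3 The adaptive loop

Fix $\theta\in(0,1)$ and $b\ge1$. For $k=0,1,\dots$ we proceed as follows.

1. Solve (2.1) on the mesh $\mathcal T_k$ associated with $\mathcal K_k$.
2. Let $\mathcal M_k\subset\mathcal T_k$ be the set of elements marked by (1.2).
3. Apply $b$ generations of bisection to every block that contains a marked element. Let $\mathcal K_{k+1}$ be the coarsest admissible refinement of the result.

We set $N_k=\#\mathcal T_k$, so $N_k\ge k$. In cases (A) and (B) we have $L=0$ and $b\ge b_0$, with $b_0$ from Lemma 4. In case (C), $L$ is large and $b$ is arbitrary.

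Define
$$
\zeta_k(\tau)^2=\|u_k-\overline u\|_\tau^2+\|h_k\nabla u_k\|_\tau^2,\qquad m_k=\max_{\tau\in\mathcal T_k}\zeta_k(\tau)>0 .
$$
We consider two settings:

- **(I)** The target takes at most $M$ values, and (1.2) is used unchanged.
- **(II)** The target is arbitrary, and $\zeta_k$ replaces $\eta$ in (1.2).

## 3 Estimates for the optimal cost

We first show that the two settings can be treated together.

**Lemma 1.** *If $\overline u$ takes at most $M$ values, then*
$$
h_\tau\|\nabla v\|_\tau\le c\,M\,\|v-\overline u\|_\tau
$$
*for every $\tau\in\mathcal F$ and every affine function $v$.*

*Proof.* Let $\nabla v\ne0$. The points of $\tau$ where $|v-\overline u|\le t$ lie in $M$ slabs of width $2t/|\nabla v|$. For $t=h_\tau|\nabla v|/(cM)$, these slabs cover at most half of $\tau$. Integrate over the other half. ∎

Hence, in both settings, there is a $\vartheta>0$ such that
$$
\zeta_k(\tau)\ge\vartheta\,m_k\qquad\text{for all }\tau\in\mathcal M_k. \tag{3.1}
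$$

For $K\in\mathcal K_k$ with patch $\omega_k(K)$ in $\mathcal K_k$, define
$$
\operatorname{osc}_k(K)=\|\overline u-a_K\|_{\omega_k(K)} .
$$
Here $a_K=0$ if $K$ touches $\partial\Omega$, and otherwise $a_K$ is the mean of $\overline u$ over the patch. Quantities such as $\operatorname{osc}_k(K)$ and $e_k(K)$ are set to zero for $K\in\mathcal F\setminus\mathcal K_k$.

**Lemma 2.** *For $k\le l$ we have*
$$
J_l\le c\sum_{K\in\mathcal K_k}\operatorname{osc}_k(K)^2, \tag{3.2}
$$
$$
\|h_k\nabla u_k\|_K\le c\,\big(\|u_k-\overline u\|_K+\operatorname{osc}_k(K)\big)\qquad\text{for }K\in\mathcal K_k, \tag{3.3}
$$
$$
\operatorname{osc}_l(K')\le c_L\,m_k\qquad\text{for }K'\in\mathcal K_l. \tag{3.4}
$$

*Proof.* Let
$$
\mathcal L_l(v,q)=\|v-\overline u\|^2-2(\nabla v,\nabla q)-\|h_l^{-1}\nabla q\|^2 .
$$
By (2.1),
$$
\mathcal L_l(v,p_l)=J_l+\|v-u_l\|^2\qquad\text{for all }v\in V_l. \tag{3.5}
$$
Young's inequality then gives $J_l\le\|v-\overline u\|^2+\|h_l\nabla v\|^2$. Choose $v$ piecewise linear on $\mathcal K_k$, equal to zero at boundary vertices and to the mean of $\overline u$ over the vertex patch at interior vertices. Then $\|v-a_K\|_K\le c\operatorname{osc}_k(K)$, and the inverse inequality yields (3.2).

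The inverse inequality for $u_k-a_K$ gives (3.3).

For (3.4), let $K\in\mathcal K_k$ contain $K'$. Then $\omega_l(K')\subset\omega_k(K)$, and $K$ touches $\partial\Omega$ if $K'$ does. Hence $\operatorname{osc}_l(K')\le\operatorname{osc}_k(K)$. The Poincaré or Friedrichs inequality gives
$$
\operatorname{osc}_k(K)\le\|\overline u-u_k\|_{\omega_k(K)}+c\,h_K\|\nabla u_k\|_{\omega_k(K)}\le c_L\,m_k . \qquad ∎
$$

For $k\le l$, let $\Omega_{kl}$ be the union of the elements of $\mathcal T_k\setminus\mathcal T_l$. Put $R_{kl}=(\phi_k,\nabla p_l)$ and
$$
D_{kl}=\|u_l-u_k\|^2+\|h_k^{-1}\nabla(p_l-p_k)\|^2+\int_\Omega(h_l^{-2}-h_k^{-2})\,|\nabla p_l|^2\,dx .
$$
Since $h_l\le2^{-1/n}h_k$ on $\Omega_{kl}$, we have
$$
\|h_k^{-1}\nabla p_k\|_{\Omega_{kl}}^2+\|h_l^{-1}\nabla p_l\|_{\Omega_{kl}}^2\le c\,D_{kl}. \tag{3.6}
$$

**Lemma 3.** *For $k\le l$,*
$$
J_k-J_l=D_{kl}+2R_{kl}. \tag{3.7}
$$
*In case (A), $R_{kl}=0$.*

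*Proof.* By (3.5),
$$
J_l+\|u_k-u_l\|^2=\mathcal L_l(u_k,p_l)=\mathcal L_k(u_k,p_l)-\int_\Omega(h_l^{-2}-h_k^{-2})|\nabla p_l|^2\,dx .
$$
Expanding around $p_k$ and using $(\phi_k,\nabla p_k)=0$, we find
$$
\mathcal L_k(u_k,p_l)=J_k-2R_{kl}-\|h_k^{-1}\nabla(p_l-p_k)\|^2 .
$$
This proves (3.7).

If $Q_k=H_0^1(\Omega)$, then $R_{kl}=0$ by (2.1). In the Crouzeix–Raviart case, testing with the facet basis functions shows that the piecewise constant field $\phi_k$ has continuous normal components; compare [14]. These components are constant on each facet of $\mathcal T_l$, where the jumps and boundary traces of $p_l$ have mean zero. Elementwise integration by parts gives $R_{kl}=0$. ∎

**Lemma 4.** *There is a $b_0=b_0(n)$ such that, for $L=0$ and $b\ge b_0$,*
$$
\sum_{\tau\in\mathcal M_k}\zeta_k(\tau)^2\le c\,D_{k,k+1}+c\sum_{\tau\in\mathcal M_k}\operatorname{osc}_k(\tau)^2 .
$$

*Proof.* Let $W_\tau\subset H_0^1(\tau)$ consist of the piecewise linear functions on the $b_0$-fold uniform bisection of $\tau$. By density and affine invariance, we can fix $b_0$ such that every affine $y$ satisfies
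$$
\|y\|_\tau\le2\sup_{0\ne\varphi\in W_\tau}\frac{(y,\varphi)}{\|\varphi\|}.
$$
If $\tau$ is marked, then $W_\tau\subset V_{k+1}$. By (2.1),
$$
(u_k-a_\tau,\varphi)=(u_k-u_{k+1},\varphi)+(\nabla p_{k+1},\nabla\varphi)+(\overline u-a_\tau,\varphi)
$$
for $\varphi\in W_\tau$. The inverse inequality now gives
$$
\|u_k-a_\tau\|_\tau\le c\,\big(\|u_k-u_{k+1}\|_\tau+\|h_{k+1}^{-1}\nabla p_{k+1}\|_\tau+\operatorname{osc}_k(\tau)\big).
$$
Moreover, $\zeta_k(\tau)\le c\|u_k-a_\tau\|_\tau+\operatorname{osc}_k(\tau)$. Square, sum, and use (3.6). ∎

## 4 Estimates for continuous piecewise linear adjoint states

In this section $Q_k=V_k$, so $R_{kl}$ need not vanish. We use a Scott–Zhang projection $\Pi:V_l\to V_k$ as in [3, 19]. It satisfies $\Pi q=q$ outside $\Omega_{kl}$ and
$$
h_\tau^{-1}\|q-\Pi q\|_\tau+\|\nabla(q-\Pi q)\|_\tau\le c\,\|\nabla q\|_{\omega(\tau)}\qquad\text{for }\tau\in\mathcal T_k, \tag{4.1}
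$$
where $\omega(\tau)$ is the patch in $\mathcal T_k$. By (2.1), $R_{kl}=(\phi_k,\nabla(p_l-\Pi p_l))$.

### 4.1 Elementwise refinement

Although $R_{kl}$ need not be small for a given pair of meshes, it is small for some pair in any long sequence. This yields a sublinear bound.

**Lemma 5.** *Let $L=0$. There is a $\delta_0\in(0,1)$, depending only on $\mathcal K_0$, such that for all $k<l$*
$$
\sum_{i=k}^{l-1}D_{i,i+1}\le c\,(l-k)^{\delta_0}\sum_{K\in\mathcal K_k}\operatorname{osc}_k(K)^2 .
$$

*Proof.* Put $\widehat D_{ij}=D_{ij}+\|h_i\nabla u_i\|_{\Omega_{ij}}^2$. Fix $k\le l$, and write $\widehat D=\widehat D_{kl}$ and $G=\Omega_{kl}$. Let $k\le i\le j\le l$, so that $\Omega_{ij}\subset G$.

*Step 1: a bound for $R_{ij}$.* We have
$$
\|h_i\nabla u_i\|_G^2+\|h_i^{-1}\nabla p_i\|_G^2\le c\,(\widehat D+D_{ki}). \tag{4.2}
$$
For the first term, apply the inverse inequality to $u_i-u_k$. For the second, use (3.6) on $\Omega_{ki}$. On $G\setminus\Omega_{ki}$, where $h_i=h_k$, compare $p_i$ with $p_k$ and use (3.6) on $G$.

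Let $\alpha_i(\tau)=\|h_i\phi_i\|_\tau$ for $\tau\in\mathcal T_i$ with $\tau\subset G$. Let $\beta_j(\tau)$ be the maximum of $h_\tau^{-1}\|\nabla q\|_{\omega_i(\tau)}$ over those $i\in[k,j]$ for which $\tau\in\mathcal T_i$. Here
$$
q=p_j\quad\text{if }\omega_i(\tau)\subset G,\qquad q=p_j-p_k\quad\text{otherwise}.
$$
The projection onto $V_i$ reproduces $p_k$, so (4.1) gives
$$
|R_{ij}|\le c\sum_{\tau\in\mathcal T_i\setminus\mathcal T_j}\alpha_i(\tau)\,\beta_j(\tau). \tag{4.3}
$$

A point $x$ lies in at most $c$ of these patches for each generation of $\tau$, and then $h_\tau\ge h_j(x)/c$. If the patch is not contained in $G$, it contains an element of $\mathcal T_k$, and then $h_\tau\simeq h_k(x)$. Summing the geometric series over the generations gives
$$
\sum_\tau\beta_j(\tau)^2\le c\,\|h_j^{-1}\nabla p_j\|_G^2+c\,\|h_k^{-1}\nabla(p_j-p_k)\|^2 .
$$
Together with (4.2), this shows
$$
\sum_\tau\alpha_i(\tau)^2\le c\,(\widehat D+D_{ki}),\qquad\sum_\tau\beta_j(\tau)^2\le c\,(\widehat D+D_{kj}). \tag{4.4}
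$$

*Step 2: subintervals.* By (3.7), (4.3) and (4.4),
$$
D_{ki}+D_{il}=D_{kl}+2(R_{kl}-R_{ki}-R_{il})\le c\,\widehat D^{1/2}(\widehat D+D_{ki})^{1/2}.
$$
Hence $D_{ki}\le c\widehat D$. The right-hand sides of (4.2) and (4.4) are therefore at most $c\widehat D$. Using (3.7) again, we obtain
$$
|J_i-J_j|+\widehat D_{ij}\le c\,\widehat D_{kl}\qquad\text{for all }k\le i\le j\le l. \tag{4.5}
$$

*Step 3: one subinterval is small.* Let $0<\xi<1$. We claim that any set of at least $r(\xi)$ indices in $[k,l]$ contains $i<j$ with $\widehat D_{ij}\le c\sqrt\xi\,\widehat D$, where $r(\xi)$ depends only on $\xi$ and $\mathcal K_0$.

By (4.5) we may assume $\widehat D>0$, and by scaling the target, $\widehat D=1$. By (4.2), (4.5) and the pigeonhole principle, we may also assume that $J_i$ and $\|h_i\nabla u_i\|_G$ vary by at most $\xi$ on the given set.

Colour a triple $i<i'<j$ red if
$$
\sum_{\tau\in\mathcal T_i\setminus\mathcal T_{i'}}\beta_j(\tau)^2>\xi^2 .
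$$
Otherwise colour it blue if
$$
\sum_{\tau\in(\mathcal T_i\cap\mathcal T_{i'})\setminus\mathcal T_j}\alpha_i(\tau)^2>\xi^2,
$$
and colour all remaining triples green.

A set whose triples are all red has at most $c\xi^{-2}+2$ members. To see this, take its largest index as $j$ and let $(i,i')$ run through consecutive pairs. The sets $\mathcal T_i\setminus\mathcal T_{i'}$ are disjoint, so (4.4) applies. The same bound holds for blue sets, with the smallest index as $i$.

By Ramsey's theorem for triples, a green triple exists if $r(\xi)$ is large enough. For this triple, (4.3) and (4.4) give $|R_{ij}|\le c\xi$. Hence $D_{ij}\le c\xi$ by (3.7), and so $\|h_j\nabla(u_j-u_i)\|\le c\sqrt\xi$. It follows that
$$
(1-2^{-2/n})\|h_i\nabla u_i\|_{\Omega_{ij}}^2\le\|h_i\nabla u_i\|_G^2-\|h_j\nabla u_i\|_G^2\le c\sqrt\xi .
$$
This proves the claim.

*Step 4: iteration.* Fix $\xi$ small, and let $k=i_0\le\dots\le i_m=l$. Fewer than $r(\xi)$ of the numbers $\widehat D_{i_ai_{a+1}}$ exceed $\widehat D/4$. Otherwise Step 3, applied to the left endpoints of these intervals, would give a pair $i<j$ such that $[i,j]$ contains one of them. This contradicts (4.5) on $[i,j]$.

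Consequently, for a fixed large $m$,
$$
\sum_{a=0}^{m-1}\widehat D_{i_ai_{a+1}}\le\Big(\frac m4+c\,r(\xi)\Big)\widehat D_{kl}\le\frac m2\,\widehat D_{kl}.
$$
Apply this recursively $\lceil\log_m(l-k)\rceil$ times, repeating indices where needed. With $\delta_0=1-\log_m2$ we get
$$
\sum_{i=k}^{l-1}\widehat D_{i,i+1}\le c\,(l-k)^{\delta_0}\widehat D_{kl}.
$$
Finally, $D_{kl}\le c(J_k+J_l)$, so (3.2) and (3.3) bound $\widehat D_{kl}$ as required. ∎

### 4.2 Refinement by blocks

On large blocks, the defect of the discrete adjoint state is small compared with the local cost. We measure it by the jumps of the normal component of $\phi_k$:
$$
\operatorname{res}_k(K)^2=\sum_{\tau\in\mathcal T_k,\ \tau\subset K}h_\tau^3\,\big\|[\phi_k\cdot\nu]\big\|_{\partial\tau\cap\Omega}^2 .
$$
In $R_{kl}=(\phi_k,\nabla(q-\Pi q))$, with $q=p_l-p_k$, we integrate by parts and use (4.1) and the trace inequality. This gives
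$$
|R_{kl}|\le c\,D_{kl}^{1/2}\Big(\sum_{K\in\mathcal K_k,\ |K\cap\Omega_{kl}|>0}\operatorname{res}_k(K)^2\Big)^{1/2}.
$$
Hence, by (3.7),
$$
D_{kl}\le2(J_k-J_l)+c\sum_{K\in\mathcal K_k,\ |K\cap\Omega_{kl}|>0}\operatorname{res}_k(K)^2 . \tag{4.6}
$$

**Lemma 6.** *For every $\kappa>0$ there is an $L_\kappa$, depending only on $\kappa$ and $\mathcal K_0$, such that for $L\ge L_\kappa$ and all $K\in\mathcal K_k$*
$$
\|u_k-\overline u\|_K^2+\operatorname{res}_k(K)^2\le\kappa\,\big[e_k(\omega_k(K))+L\operatorname{osc}_k(K)^2\big].
$$

*Proof.* If the bracket vanishes, so does the left-hand side. It therefore suffices to consider any sequence of meshes, targets and blocks with $L\to\infty$ and with the bracket equal to one. We show that the left-hand side tends to zero along a subsequence. We omit the indices.

Under a dilation, with $p$ rescaled like $h^2$, the system (2.1) is invariant and all terms of the assertion scale alike. By (M1) we may thus assume that $K$ and $\omega=\omega(K)$ are fixed. Put
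$$
t=2^{-L/n},\qquad a=t^2h^{-2},\qquad w=u-a_K,\qquad f=\overline u-a_K,\qquad P=p/t .
$$
If $K$ does not touch $\partial\Omega$, we subtract from $P$ its mean over $\omega$.

Then $f\to0$ in $L^2(\omega)$, $w$ is bounded in $L^2(\omega)$, and $P$ is bounded in $H^1(\omega)$. By (B1), $a$ is bounded above and below and converges almost everywhere to a piecewise constant function $a_\infty$. For finite element functions $q,v$ that vanish on $\partial\omega$, the system (2.1) reads
$$
(a\nabla P+t\nabla w,\nabla q)=0,\qquad(w-f,v)-t(\nabla P,\nabla v)=0. \tag{4.7}
$$

Along a subsequence, $P\to P_\infty$ weakly in $H^1(\omega)$ and strongly in $L^2(\omega)$. The fields $t\nabla w$ are bounded in $L^2(\omega)$ by the inverse inequality. They tend to zero as distributions, hence weakly. Testing with interpolants of smooth functions shows that $\psi=a_\infty\nabla P_\infty$ is divergence free.

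To obtain strong convergence, choose a smooth $\chi\ge0$ that equals one near $K$ and vanishes near the facets of $\partial\omega$ that do not touch $K$. The other facets of $\partial\omega$ lie on $\partial\Omega$, and there $P=w=0$. By approximating a cut-off of $P_\infty$, choose finite element functions $\widetilde P$ that vanish on $\partial\omega$ and converge to $P_\infty$ in $H^1$ near $\operatorname{supp}\chi$. There $y=P-\widetilde P$ tends to zero weakly in $H^1$ and strongly in $L^2$.

The nodal interpolant $I$ satisfies the superapproximation estimates, compare [17],
$$
t^{-1}\|I(\chi v)-\chi v\|_\tau+\|\nabla I(\chi v)-\chi\nabla v\|_\tau\le c_\chi\|v\|_\tau
$$
for $v$ affine on $\tau$. They follow by subtracting a constant from $\chi$ and using the inverse inequality.

Insert $q=I(\chi y)$ and $v=I(\chi w)$ into (4.7) and add the two equations. This gives
$$
\int_\omega\chi\,\big(a|\nabla y|^2+w^2\big)\,dx=(t\nabla w,\chi\nabla\widetilde P)-(a\nabla\widetilde P,\chi\nabla y)+o(1).
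$$
Each product on the right pairs a weakly null sequence with a strongly convergent one. Thus the left-hand side tends to zero.

Near $K$ we therefore have, in $L^2$, that $w\to0$, $t\nabla w\to0$ and $t\phi=a\nabla P+t\nabla w\to\psi$. In particular $\|u-\overline u\|_K\to0$.

Finally, $\phi$ is piecewise constant and $\psi$ is divergence free. Testing with facet bubble functions [21] gives
$$
\operatorname{res}(K)\le c\,\|t\phi-\psi\|_U,
$$
where $U$ is the union of the finite elements that touch $K$. Hence $\operatorname{res}(K)\to0$. ∎

The right-hand side in Lemma 6 involves neighbouring blocks, which need not be refined. It therefore cannot be absorbed in (4.6) step by step. We absorb it by a maximal inequality instead. For a set $\pi$ of steps, put
$$
E(\pi)=\sum_{K\in\mathcal F}\max_{i\in\pi}e_i(K),\qquad O(\pi)=\sum_{K\in\mathcal F}\max_{i\in\pi}\operatorname{osc}_i(K)^2 .
$$

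**Lemma 7.** *For every $\delta>0$ there is an $L(\delta)$, depending only on $\delta$ and $\mathcal K_0$, with the following property. If $L\ge L(\delta)$ and $\pi=\{k,\dots,l\}$, then*
$$
E(\pi)\le c_{L,\delta}\,(l-k+1)^\delta\,O(\pi).
$$

*Proof.* Write $O=O(\pi)$. Define $x_i\in\ell^2(\mathcal F)$ by $x_i(\tau)=\|h_i^{-1}\nabla p_i\|_\tau$ for $\tau\in\mathcal T_i$, and by zero otherwise. The triangle inequality on common elements, and (3.6) on the others, give
$$
\|x_i-x_{i'}\|_{\ell^2}^2\le c\,D_{ii'}\qquad\text{for }i\le i'. \tag{4.8}
$$

Let $r\ge0$ be minimal with $2^r\ge l-k$. For $0\le j\le r$, define
$$
\pi_j=\big\{\min(k+2^{r-j}m,\,l):m=0,\dots,2^j\big\},\qquad X_j=\Big\|\max_{i\in\pi_j}x_i\Big\|_{\ell^2}.
$$
Let $W_j^2$ be the sum of $\|x_i-x_{i'}\|_{\ell^2}^2$ over consecutive $i,i'\in\pi_j$. Set $\pi_{-1}=\{k\}$ and $X_{-1}=\|x_k\|_{\ell^2}$, so that $X_{-1}\le c\,O^{1/2}$ by (3.2). Each point of $\pi_j\setminus\pi_{j-1}$ directly follows a point of $\pi_{j-1}$. Hence
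$$
X_j\le X_{j-1}+W_j. \tag{4.9}
$$

In Lemma 6, take the maximum over $i\in\pi_j$ and sum over $K$. By (M1),
$$
\sum_K\max_{i\in\pi_j}\big(\|u_i-\overline u\|_K^2+\operatorname{res}_i(K)^2\big)\le c\kappa\,\big(E(\pi_j)+L\,O\big), \tag{4.10}
$$
where only steps with $K\in\mathcal K_i$ contribute. By (B1), a simplex $\tau$ occurs as a finite element in at most $c$ different blocks. The adjoint part of $E(\pi_j)$ is therefore at most $cX_j^2$. For small $\kappa$, (4.10) then implies
$$
E(\pi_j)\le c\,(X_j^2+L\,O). \tag{4.11}
$$

Now sum (4.6) over consecutive points of $\pi_j$. The differences of the costs telescope. By (B2) and (M1), each block contributes a residual term for at most $c$ of these intervals, because every simplex is bisected only once. With (3.2), (4.8), (4.10) and (4.11), we obtain
$$
W_j^2\le c\,L\,O+c\,\kappa\,X_j^2,
$$
where $c$ is independent of $L$. Inserting this into (4.9) gives
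$$
(1-c\sqrt\kappa)\,X_j\le X_{j-1}+c\,(L\,O)^{1/2}.
$$
Therefore
$$
X_r\le c\,(r+2)(1-c\sqrt\kappa)^{-r-1}(L\,O)^{1/2}.
$$
Choose $\kappa$ so small that $(1-c\sqrt\kappa)^{-2}<2^\delta$, and apply (4.11) to $\pi_r=\pi$. ∎

## 5 Convergence rates

From now on, the exponent $\delta$ is fixed as follows:

- in case (A), $\delta=0$;
- in case (B), $\delta=\delta_0$ from Lemma 5;
- in case (C), $\delta\in(0,1)$ is prescribed and $L\ge L(\delta)$.

The constant $C$ depends only on $\mathcal K_0$, $b$, $L$, $\delta$ and $\theta$, and in setting (I) also on $M$.

For $K\in\mathcal F$, let $\mu_K$ be the largest value of $\operatorname{osc}(K)$ over all admissible meshes that contain $K$. These numbers depend on the target, but not on any discrete solution. The following theorem bounds both the error and the number of elements in terms of them.

**Theorem 1.** *Consider case (A), (B) or (C), in setting (I) or (II). For $k\ge1$ put*
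$$
\varepsilon=\min_{i<k}m_i,\qquad\Phi=\sum_{K\in\mathcal K_0\cup\dots\cup\mathcal K_k}\min\{\mu_K,\varepsilon\}^2 .
$$
*Then*
$$
\|u_k-\overline u\|^2\le C\min\{\Phi,\ N_k\varepsilon^2\},\qquad N_k\le C\,\big(1+k^\delta\,\Phi/\varepsilon^2\big). \tag{5.1}
$$

*Proof.* By (3.4), $\operatorname{osc}_k(K)\le C\min\{\mu_K,\varepsilon\}$. The first estimate thus follows from (3.2).

For the second, let $\varepsilon_i=\min_{j\le i}m_j$. For each integer power $t$ of two, put
$$
\pi^t=\{i<k:\ t/2<\varepsilon_i\le t\}.
$$
These sets partition the steps into intervals, and $t\ge\varepsilon$ whenever $\pi^t$ is nonempty. Let $n_t$ be the number of blocks that contain a marked element at some step in $\pi^t$. We claim that
$$
n_t\,t^2\le C\,k^\delta\,O(\pi^t). \tag{5.2}
$$

By (3.1), each such marked element has $\zeta_i(\tau)>\vartheta t/2$. Each block is selected at most once, since it is then bisected.

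In cases (A) and (B), Lemma 4 gives
$$
n_t\,t^2\le C\sum_{i\in\pi^t}D_{i,i+1}+C\,O(\pi^t).
$$
In case (A) the sum telescopes by Lemma 3, and (3.2) yields (5.2). In case (B) we apply Lemma 5.

In case (C), (3.3) gives $\zeta_i(\tau)^2\le c\,(e_i(K)+\operatorname{osc}_i(K)^2)$ for $\tau\subset K$. Hence $n_tt^2\le C\,(E(\pi^t)+O(\pi^t))$, and Lemma 7 yields (5.2).

It remains to sum over $t$. By (M1), for fixed $K$ the numbers $\operatorname{osc}_i(K)$ take at most $c$ different values, each at most $\mu_K$. By (3.4), a value $\sigma$ can occur during $\pi^t$ only if $t\ge\max\{\varepsilon,\sigma/C\}$. The sum of $\sigma^2/t^2$ over these $t$ is at most $C\min\{1,\sigma^2/\varepsilon^2\}$. Therefore
$$
\sum_t n_t\le C\,k^\delta\,\Phi/\varepsilon^2 .
$$
Now use (M3) and $N_k\le c_L\#\mathcal K_k$. ∎

We next evaluate $\Phi$ for discontinuous targets. We extend $\overline u$ by zero, so that a violation of the boundary condition counts as a jump. Let $\Sigma\subset\mathbb R^n$ be compact, with
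$$
\big|\{x:\operatorname{dist}(x,\Sigma)<r\}\big|\le c_\Sigma\,r^{n-d}\quad\text{for }0<r\le1,\qquad 0<d<n. \tag{5.3}
$$

**Theorem 2.** *Consider case (A), (B) or (C). Let (5.3) hold, and assume one of the following.*

1. *We are in setting (I), $\overline u$ is locally constant on $\mathbb R^n\setminus\Sigma$, and $s=(n-d)/(2d)$.*
2. *We are in setting (II), $\overline u\in L^\infty(\mathbb R^n)\cap H^1(\mathbb R^n\setminus\Sigma)$, and $s=\min\{(n-d)/(2d),\,1/n\}$.*

*Then, for all $k\ge1$,*
$$
\|u_k-\overline u\|\le C\,(N_k/k^\delta)^{-s}\le C\,N_k^{-(1-\delta)s}.
$$
*If $n=1$ and $\overline u$ is piecewise constant with finitely many jumps, then $\|u_k-\overline u\|\le Ce^{-N_k/C}$ in case (A). In this theorem, $C$ also depends on $\overline u$ and on the data in (5.3).*

*Proof.* All patches of $K$ lie in a ball $B_K$ of radius $c\,h_K$ centred in $K$. Consider one generation, with element size $h$.

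By (5.3), at most $Ch^{-d}$ of its balls meet $\Sigma$, and for these $\mu_K^2\le Ch^n$. Under assumption 1, all other simplices have $\mu_K=0$. Under assumption 2, they have $\mu_K\le c\,h\|\nabla\overline u\|_{B_K}$. Here we use that, if $K$ touches $\partial\Omega$, a fixed fraction of $B_K$ lies outside $\Omega$, where $\overline u=0$.

Summing over the generations, we have
$$
\sum_h h^{-d}\min\{h^n,\varepsilon^2\}\le C\varepsilon^{2-2d/n},\qquad\sum_h\min\{h^2,h^{-n}\varepsilon^2\}\le C\varepsilon^{2-2n/(n+2)}.
$$
The second sum is needed only under assumption 2. Since $\varepsilon\le m_0\le C$, it follows that $\Phi\le C\varepsilon^{2-q}$, where $1/q=s+1/2$.

Theorem 1 now gives $N_k\le Ck^\delta\varepsilon^{-q}$ and $\|u_k-\overline u\|\le C\varepsilon^{qs}$. Eliminating $\varepsilon$ and using $k\le N_k$ proves the assertion.

For $n=1$, the same count with $d=0$ gives $\Phi\le C\varepsilon^2(1+|\log\varepsilon|)$. Then (5.1) yields the exponential bound. ∎

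The last result needs no information on the jump set. It applies, for example, to the characteristic function of any measurable set.

**Theorem 3.** *Consider case (A), (B) or (C), in setting (I). Let $k\ge1$, and let $h_{\min}$ be the smallest element size of $\mathcal T_k$. Let $\mathcal T_*$ be any admissible mesh, and let $v\in H_0^1(\Omega)$ be piecewise linear on $\mathcal T_*$. If $N_k\ge C\,k^\delta\,\#\mathcal T_*$, then*
$$
\|u_k-\overline u\|^2\le C\,k^\delta\,\big(1+|\log h_{\min}|\big)\,\|v-\overline u\|^2 .
$$

*Proof.* For $K\in\mathcal F$, let $U_K$ be the union of the simplices of generation $g(K)$ that meet $B_K$. Call $K$ *exceptional* if one of these simplices has been bisected in $\mathcal T_*$. Fewer than $\#\mathcal T_*$ simplices have been bisected, so at most $c\,\#\mathcal T_*$ simplices are exceptional.

If $K$ is not exceptional, then $v$ is affine on each simplex of $U_K$. The Poincaré or Friedrichs inequality and Lemma 1 give
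$$
\mu_K\le\|v-\overline u\|_{U_K}+c\,h_K\|\nabla v\|_{U_K}\le C\,\|v-\overline u\|_{U_K}. \tag{5.4}
$$
Within one generation, the sets $U_K$ have bounded overlap. At most $C(1+|\log h_{\min}|)$ generations occur in $\Phi$. Hence
$$
\Phi\le C\,\varepsilon^2\,\#\mathcal T_*+C\,(1+|\log h_{\min}|)\,\|v-\overline u\|^2 .
$$
Insert this into the second estimate of (5.1). The assumption on $N_k$ allows us to absorb the terms that do not involve $v$. This bounds $N_k\varepsilon^2$, and the first estimate of (5.1) completes the proof. ∎

**The targets of [8].** Let $\overline u$ be the characteristic function of $(1/4,3/4)^n$ in $\Omega=(0,1)^n$. For $n=1$, the scheme computed in [8] has the adjoint space of case (A), and Theorem 2 gives exponential convergence for $L=0$ and $b\ge b_0$.

For $n\ge2$, condition (5.3) holds with $d=n-1$. Thus $s=1/2$ for $n=2$ and $s=1/4$ for $n=3$.

These exponents are best possible on admissible meshes. In the generation of size $h$, at least $h^{1-n}/C$ simplices meet the jump, and each has $\mu_K^2\ge h^n/C$. Choose $h^{1-n}$ as a sufficiently large multiple of $\#\mathcal T_*$. Then half of these simplices are not exceptional, and (5.4) gives
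$$
\|v-\overline u\|\ge C^{-1}(\#\mathcal T_*)^{-1/(2(n-1))}.
$$

## 6 Conclusion and outlook

For targets with finitely many values and a jump set satisfying (5.3), maximum marking of the local tracking error is enough to obtain convergence rates with variable energy regularization. No bulk criterion and no separate marking of the data are needed. With an exact or Crouzeix–Raviart adjoint state, the optimal cost decreases in every step, and the rates observed in [8] are attained. With the continuous piecewise linear adjoint state, they are attained up to an arbitrarily small loss on block-structured meshes.

Three questions remain open:

- For $n\ge2$, we have not proved the optimal rate in case (B). The exponent $1-\delta_0$ given by our argument is positive but very small.
- We do not know whether the factor $k^\delta$ can be removed in case (C).
- For targets with smooth, nonconstant parts, we have analyzed only the indicator $\zeta_k$, and not the tracking error alone.

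All our estimates count the elements of the current mesh. They do not bound the accumulated work of the solvers.
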